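\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Distributional Consistency for\\ Loss-Sensitive Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Qi's consistency theorem for the Loss-Sensitive GAN (LS-GAN). The theorem states that the game has a Lipschitz Nash equilibrium whose generated density is within $L^1$ distance $2/\lambda$ of the data density. We obtain existence by checking one explicit pair, with no minimax theorem or compactness argument. We then obtain the bound for \emph{every} equilibrium from one chain of inequalities, tested on the distance to a closed set. The same lines improve the constant to the optimal $2/(1+\lambda)$ and identify all the equilibria. We further extend the argument to the Generalized LS-GAN and to distributions without densities.
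\end{abstract}

\section{Introduction}

In a Generative Adversarial Net (GAN) \cite{gan}, a generator is trained against an opponent that scores real and generated samples. A basic question about any such game is \emph{whether it has an equilibrium, and whether the generator must reproduce the data there}.

Qi \cite{qi} studied this question for the LS-GAN. Here the opponent is a nonnegative loss function, which pays a hinge penalty of weight $\lambda$ whenever it fails to separate a real sample from a generated one by their distance. The main theorem of that paper \cite[Theorem~1]{qi} says that, for a compactly supported Lipschitz data density, there is a Nash equilibrium with a Lipschitz loss and a Lipschitz generated density such that
\[
\int |P_{data}(x)-P_{G^*}(x)|\,dx\le \frac{2}{\lambda}.
\]
Its proof gives this bound for every Lipschitz equilibrium \cite[Lemma~2]{qi}. We regard this stronger form as part of the theorem and prove it too.

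\subsection{Objective: Towards a Direct Proof}

The proof is organized around the sign of one function,
\[
r=(1+\lambda)P_{data}-\lambda P_G ,
\]
whose integral is one. If $r\ge0$, the zero loss is a best response, and this gives existence. Conversely, at any equilibrium, trying the distance to $\{r\ge0\}$ as a loss shows that $r\ge 0$ almost everywhere. Then $r$ is itself a probability density, and the $L^1$ bound is the triangle inequality.

\subsection{Extensions: Generalized Costs and Arbitrary Distributions}

A distance function is Lipschitz however the densities behave, so the argument uses only their continuity. With one additional limit it needs no densities at all. It also covers the Generalized LS-GAN (GLS-GAN) of \cite{qi}.

\subsection{Paper Structure}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:game} defines the game. Section~\ref{sec:theory} and Appendix~\ref{app:main} together contain the whole proof. Section~\ref{sec:compare} compares it with the original, Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:concl} concludes.

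\section{Related Work}\label{sec:related}

The closest work is Qi's proof \cite[Section~4 and Appendix~A]{qi}, the only earlier proof of the theorem known to us. We keep two of its ideas: the hinge can be removed for $1$-Lipschitz losses, and the equilibrium generator should be compared with the data density. The necessary condition $r\ge0$ also appears there as an intermediate step. The comparison with the data density was used earlier by Zhao, Mathieu and LeCun for the energy-based GAN \cite[Theorem~1]{ebgan}.

For other GANs, it is well known that a perfect generator and a constant discriminator form an equilibrium. See \cite[Theorem~2]{ebgan} for the energy-based GAN, Zhou et al.\ \cite[Theorem~2]{lgan} for GANs that penalize the Lipschitz constant, and Farnia and Ozdaglar \cite[Proposition~1]{fo} for $f$-GANs and Wasserstein GANs. Our existence proof carries this observation over to the LS-GAN.

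Beyond equilibrium analysis, Wu et al.\ \cite{wu} use nonnegative Lipschitz critics to enforce a bound on a density ratio in domain adaptation. The same mechanism is at work here. Zhang et al.\ \cite{zhang} show that a discriminator class identifies distributions when its span is dense in the bounded continuous functions. Finally, testing measures against functions of the distance to a closed set is a classical device \cite[Section~1]{bill}.

\section{Loss-Sensitive GAN}\label{sec:game}

Let $(\mathcal X,\Delta)$ be a metric space with a Borel reference measure $dx$, such as Lebesgue measure or the volume on a manifold. Let $\mathcal D\subseteq\mathcal X$ be compact, and fix $\lambda>0$ and $\kappa>0$.

\medskip
\noindent{\bf Definition.} \emph{The class $\mathcal F_\kappa$ consists of the functions $F:\mathcal X\to[0,\infty)$ that vanish outside $\mathcal D$ and satisfy $|F(x)-F(y)|\le\kappa\,\Delta(x,y)$ for all $x,y$.}
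\medskip

The choice $\mathcal X=\mathcal D$ is allowed, so this covers Lipschitz functions on $\mathcal D$ both with and without a boundary condition.

We write $p=P_{data}$ for the data density and $q=P_G$ for a generated density. With independent $x\sim p$ and $y\sim q$, and $t_+=\max(t,0)$, the two objectives are
\begin{align}
S(L,q)&=\mathbb E\,L(x)+\lambda\,\mathbb E\big(\Delta(x,y)+L(x)-L(y)\big)_+ ,\label{eq:S}\\
T(L,q)&=\mathbb E\,L(y).\label{eq:T}
\end{align}
As in \cite[Section~4]{qi}, the loss $L$ ranges over $\mathcal F_\kappa$, and $q$ ranges over the probability densities in $\mathcal F_\kappa$. The expectations are finite because $\mathcal D$ is compact. A pair $(L^*,q^*)$ is a \emph{Nash equilibrium} if
\begin{equation}\label{eq:nash}
S(L^*,q^*)\le S(L,q^*)\quad\text{and}\quad T(L^*,q^*)\le T(L^*,q)\qquad\text{for all such }L,\ q .
\end{equation}

\section{Theoretical Analysis: Distributional Consistency}\label{sec:theory}

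We work under Qi's hypothesis, including the choice of $\kappa$ made in \cite[Section~4]{qi}.

\begin{assumption}\label{asp}
The density $p$ is Lipschitz and supported in $\mathcal D$, and $\kappa$ is large enough that $p\in\mathcal F_\kappa$.
\end{assumption}

Given $q$, put $r=(1+\lambda)p-\lambda q$, so that $\int r=1$. Since $S(0,q)=\lambda\,\mathbb E\,\Delta(x,y)$, applying $t_+\ge t$ in \eqref{eq:S} gives
\begin{equation}\label{eq:key}
S(L,q)-S(0,q)\ \ge\ \int rL,\qquad\text{with equality if $L$ is $1$-Lipschitz.}
\end{equation}
The equality holds because $\Delta(x,y)+L(x)-L(y)\ge0$ for such $L$.

Suppose $r\ge0$ almost everywhere. Then \eqref{eq:key} shows that $L=0$ minimizes $S(\cdot,q)$. Also $q$ minimizes $T(0,\cdot)$, which is identically zero. Since $q=p$ gives $r=p\ge0$, we have proved our first lemma.

\begin{lemma}\label{lem:exist}
Under Assumption~\ref{asp}, $(0,q)$ is a Nash equilibrium whenever $r\ge0$ almost everywhere. In particular, $(0,p)$ is a Nash equilibrium.
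\end{lemma}

This already proves \cite[Theorem~1]{qi} as it is worded. The second lemma handles all the other equilibria.

\begin{lemma}\label{lem:all}
Under Assumption~\ref{asp}, let $(L^*,q^*)$ be any Nash equilibrium and let $r=(1+\lambda)p-\lambda q^*$. Then $r\ge0$ almost everywhere, $\int pL^*=0$, and
\[
\int|p-q^*|\le\frac{2}{1+\lambda}.
\]
\end{lemma}

Appendix~\ref{app:main} contains the proof.

\begin{remark}
The constant is optimal for every $\lambda$. Take $\mathcal D=[0,4]\subset\mathbb R$ with the usual distance and measure, $\kappa\ge1$, and the densities $u(x)=(1-|x-1|)_+$ and $v(x)=(1-|x-3|)_+$. For $p=(\lambda u+v)/(1+\lambda)$ and $q=u$ we have $r=v\ge0$, so $(0,u)$ is an equilibrium. Its generator omits the mode $v$, and $\int|p-u|=2/(1+\lambda)$.
\end{remark}

Lemmas~\ref{lem:exist} and~\ref{lem:all} give Qi's theorem in its strong form.

\begin{theorem}\label{thm:main}
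Under Assumption~\ref{asp},\\
(i) there is a Nash equilibrium $(L^*,q^*)$ with $L^*$ and $q^*$ Lipschitz;\\
(ii) every Nash equilibrium satisfies $\displaystyle\int|p-q^*|\le\frac{2}{1+\lambda}<\frac2\lambda$, which tends to $0$ as $\lambda\to+\infty$.
\end{theorem}

The first two conclusions of Lemma~\ref{lem:all} are also sufficient for an equilibrium. If $r\ge0$ almost everywhere and $\int pL=0$, then $\int qL=0$, so $L(x)=L(y)=0$ almost surely. Hence $T(L,q)=0$ is minimal, and $S(L,q)=S(0,q)$ is minimal by Lemma~\ref{lem:exist}. This yields a complete description.

\begin{corollary}
Under Assumption~\ref{asp}, an admissible pair $(L,q)$ is a Nash equilibrium if and only if $\int pL=0$ and $q\le(1+1/\lambda)\,p$ almost everywhere.
\end{corollary}

\section{Comparison with the Original Proof}\label{sec:compare}

Three components of the proof in \cite{qi} are no longer needed.

First, existence is derived there from convexity and compactness of a function class and Sion's minimax theorem \cite{sion}. That theorem concerns a single payoff, whereas the game \eqref{eq:S}--\eqref{eq:T} is not zero-sum, so this route calls for a further argument. Lemma~\ref{lem:exist} replaces all of it by inequality \eqref{eq:key}, which the consistency proof needs anyway.

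Second, consistency is proved there by contradiction between two estimates of the equilibrium value. The upper estimate uses the loss $\alpha(-r)_+$, with $\alpha$ chosen small in terms of the Lipschitz constants of both densities. We test with a distance function, which requires no such calibration. One chain of inequalities then gives the conditions on both players.

Third, the passage from a pointwise inequality to the $L^1$ bound is a separate lemma in \cite[Appendix~A]{qi}. Here it is the identity $(1+\lambda)(p-q^*)=r-q^*$, whose right side is a difference of two probability densities. This is also where the constant improves.

\section{Generalized LS-GAN and Arbitrary Distributions}\label{sec:ext}

Theorem~\ref{thm:main} does not depend on this section.

\subsection{GLS-GAN}

Let $C$ be a Borel function with $C(t)\ge t$ for all $t$ and $C(t)=t$ for $t\ge0$. The GLS-GAN replaces $S$ by
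\[
S_C(L,q)=\mathbb E\,C\big(\Delta(x,y)+L(x)-L(y)\big).
\]
As Qi observed, $C(t)=t$ gives the objective of the Wasserstein GAN \cite{wgan}, up to a term independent of $L$. Our argument recovers \cite[Lemma~4]{qi} and supplies an equilibrium.

\begin{lemma}\label{lem:gls}
Under Assumption~\ref{asp}, $(0,p)$ is a Nash equilibrium of the GLS-GAN, and every Nash equilibrium has $q^*=p$ almost everywhere.
\end{lemma}

See Appendix~\ref{app:gls} for the proof.

\subsection{Distributions without Densities}

The objectives \eqref{eq:S} and \eqref{eq:T} make sense for any data law $P$ and generated law $Q$ on $\mathcal D$. Consistency continues to hold, so it does not rely on any regularity of the data.

\begin{theorem}\label{thm:measure}
Let $\mathcal X=\mathcal D$. Let the loss range over $\mathcal F_\kappa$, and let the generated law range over any class of Borel probability measures on $\mathcal D$ that contains $P$. Then $(0,P)$ is a Nash equilibrium, and every Nash equilibrium $(L^*,Q^*)$ satisfies
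\[
|P-Q^*|(\mathcal D)\le\frac{2}{1+\lambda},
\]
where $|\cdot|$ denotes the total variation measure.
\end{theorem}

See Appendix~\ref{app:measure} for the proof.

\section{Conclusions}\label{sec:concl}

An admissible density $q$ occurs in an equilibrium of the LS-GAN exactly when $(1+\lambda)p-\lambda q$ is again a probability density. Existence, consistency and the optimal constant all follow from this fact, whose proof uses only the bound $t_+\ge t$ and one distance function. Like the original theorem, these results concern the population game in which the generator is able to produce the data distribution.

\appendix

\section{Proof of Lemma~\ref{lem:all}}\label{app:main}

\begin{proof}
Since $r$ is continuous and $\int r=1$, the set $K=\{r\ge0\}$ is closed and nonempty. It contains $\mathcal X\setminus\mathcal D$, where $r=0$. So $f=\min(1,\kappa)\,\Delta(\cdot,K)$ lies in $\mathcal F_\kappa$ and is $1$-Lipschitz. We have
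\begin{equation}\label{eq:chain}
\int rf\ =\ S(f,q^*)-S(0,q^*)\ \ge\ S(L^*,q^*)-S(0,q^*)\ \ge\ \int rL^*\ \ge\ \int pL^*\ \ge\ 0 .
\end{equation}
The five steps use, in order, equality in \eqref{eq:key}, optimality of $L^*$, inequality \eqref{eq:key}, optimality of $q^*$ in the form $\int q^*L^*\le\int pL^*$, and $L^*\ge0$.

But $rf$ is zero on $K$ and strictly negative off $K$. Hence the complement of $K$ is null, and every term in \eqref{eq:chain} is zero. Thus $\int pL^*=0$ and $r\ge0$ almost everywhere, so
\[
(1+\lambda)\int|p-q^*|=\int|r-q^*|\le\int r+\int q^*=2. \qedhere
\]
\end{proof}

The proof needs only that the losses are nonnegative, that $p$ and $q^*$ are continuous, and that $f$ and $p$ are admissible strategies. It therefore also applies when the two players have different Lipschitz bounds, or may use Lipschitz functions with arbitrary constants.

\section{Proof of Lemma~\ref{lem:gls}}\label{app:gls}

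\begin{proof}
The two properties of $C$ give \eqref{eq:key} for $S_C$, now with $r=p-q$. For $q=p$ we have $r=0$, so $(0,p)$ is an equilibrium as in Lemma~\ref{lem:exist}.

Given any equilibrium, let $r=p-q^*$. The closed set $K=\{r\ge0\}$ is nonempty because $\int r=0$. With $f$ as in Appendix~\ref{app:main}, the first three steps of \eqref{eq:chain} give $\int rf\ge\int rL^*$, and $\int rL^*\ge0$ by optimality of $q^*$. As before, $r\ge0$ almost everywhere. Since $\int r=0$, it follows that $r=0$ almost everywhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:measure}}\label{app:measure}

\begin{proof}
Inequality \eqref{eq:key} and its equality case hold with $\int L\,dR$ on the right, where $R=(1+\lambda)P-\lambda Q$. Taking $Q=P$ shows that $(0,P)$ is an equilibrium.

Now take $Q=Q^*$ from any equilibrium, and let $a=\min(1,\kappa)$. The chain \eqref{eq:chain} gives $\int f\,dR\ge0$ for every nonnegative $a$-Lipschitz $f$. For a nonempty closed set $A$, choose $f=a\,(\varepsilon-\Delta(\cdot,A))_+$, divide by $a\varepsilon$, and let $\varepsilon\downarrow0$. Bounded convergence gives $\lambda Q^*(A)\le(1+\lambda)P(A)$.

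For a Borel probability measure on a metric space, the measure of a Borel set is the supremum of the measures of its closed subsets \cite[Theorem~1.1]{bill}. The last inequality therefore holds for all Borel sets, and $R$ is a probability measure. Hence $(1+\lambda)\,|P-Q^*|(\mathcal D)=|R-Q^*|(\mathcal D)\le2$.
\end{proof}

\end{document}
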